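# Convergence of the iterates of a regularized factorized BFGS method for analytic nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized factorized quasi-Newton method of Zhou and Zhang, with regularization parameter $\epsilon\|\nabla f\|^\tau$ and the Armijo line search. For a safeguarded factorized BFGS update, $0<\tau\le1/8$ and an Armijo constant below $1/2$, we prove that the whole sequence of iterates converges to a stationary point of every real analytic least squares problem with a bounded level set. No convexity, rank condition or error bound is assumed. If the Łojasiewicz inequality holds at the limit with exponent $\theta\in[3/4,1)$, the error in $f$ is $O(k^{-1/(2\theta-1-\tau/2)})$. If the Hessian there is positive definite, the convergence is superlinear. The update is essential: for every $\tau\in(0,1]$ we construct a polynomial problem on which the Levenberg-Marquardt iterates, from an open set of starting points, accumulate at every point of a circle. The convergence results extend to a safeguarded regularized BFGS method for nonconvex analytic minimization.

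**Mathematical subject classification:** 90C53, 65K05, 90C26.

**Key words:** factorized quasi-Newton method, nonlinear least squares, convergence of iterates, Łojasiewicz inequality.

## 1 Introduction

This paper concerns the convergence of factorized quasi-Newton iterates for the nonlinear least squares problem

$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad x\in R^n, \tag{1.1}$$

where $r:R^n\to R^m$ has Jacobian $J$. Norms are Euclidean for vectors and spectral for matrices. We write

$$g(x)=\nabla f(x)=J(x)^Tr(x),\qquad H(x)=\nabla^2f(x)=J(x)^TJ(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x).$$

The Gauss-Newton and Levenberg-Marquardt (LM) methods discard the last sum. Structured quasi-Newton methods [6] estimate it from secant data. Their factorized versions [19, 20] use the positive semidefinite matrix $B_k=(J_k+L_k)^T(J_k+L_k)$ and converge superlinearly near a nondegenerate minimizer, whatever the size of the residual.

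Zhou and Zhang [21] globalized the factorized methods by solving $(B_k+\mu_kI)d=-g_k$, with $\mu_k=\epsilon\|g_k\|^\tau$ unless $B_k$ is very large. They proved that $\liminf\|g_k\|=0$. Their proof uses only that $B_k$ is positive semidefinite, so it applies equally to the LM method, where $L_k=0$. This leaves two questions. Do the iterates converge? Does the update improve on LM when the solution is degenerate?

For analytic $f$, the standard tool is the Łojasiewicz inequality $\|g(x)\|\ge c|f(x)-f^*|^\theta$ [12]. When the iteration matrices are uniformly well conditioned, it gives convergence of the iterates and, for $\theta>1/2$, the rate $f(x_k)-f^*=O(k^{-1/(2\theta-1)})$ [1, 3, 9]. Pauwels [14] treated Gauss-Newton methods whose regularization stays bounded away from zero. See [15, 18] for recent applications to Newton-type and limited memory methods. Vanishing regularization has been treated under error bounds [2, 10], or with an exponent restricted in terms of $\theta$ [2].

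If the condition numbers may grow like $\|g_k\|^{-s}$, the standard argument requires $\theta(1+s/2)<1$. Since $\theta$ can be arbitrarily close to $1$, no fixed $s>0$ covers all analytic problems. We know of no convergence theorem for the iterates of a secant method that overcomes this restriction.

We show that the restriction is real for LM and that the BFGS update removes it. With two safeguards, $\tau\le1/8$ and an Armijo constant below $1/2$, the factorized BFGS iterates converge on every analytic problem with a bounded level set. The condition numbers are allowed to grow like $\|g_k\|^{-3\tau}$. For $\theta\ge3/4$ we also obtain a strictly better rate than the standard one. In contrast, for each $\tau\in(0,1]$ the LM iterates can fail to converge on a polynomial problem.

The algorithm and its convergence theory are in Section 2. Section 3 carries the results over to general analytic minimization. Section 4 gives the counterexample for the LM method.

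## 2 Algorithm and global convergence

We assume $m\ge n$, appending zero residuals if necessary. A subscript $k$ on $f,r,g,J$ or $H$ denotes evaluation at $x_k$. The algorithm stops as soon as a gradient vanishes.

**Algorithm 2.1 (Safeguarded regularized factorized BFGS method)**

**Step 1.** Choose $x_0\in R^n$, $L_0\in R^{m\times n}$, $\delta\in(0,1/2)$, $\rho\in(0,1)$, $\epsilon>0$, $\nu\in(0,1]$ and $\tau\in(0,1/8]$. Set $k:=0$.

**Step 2.** Put $M_k=J_k+L_k$ and $B_k=M_k^TM_k$, and solve

$$(B_k+\mu_kI)d_k=-g_k,\qquad \mu_k=\epsilon\|g_k\|^\tau. \tag{2.1}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^Td_k. \tag{2.2}$$

Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 4.** Put $\nu_{k+1}=\nu\min\{1,\|g_{k+1}\|^{2\tau}\}$ and

$$E_k=J_{k+1}-J_k,\qquad z_k=E_k^Tr_{k+1}+J_{k+1}^TJ_{k+1}s_k .$$

(i) Obtain $\bar M_k$ from a thin singular value decomposition of $M_k+E_k$ by projecting each singular value onto $[\nu_{k+1}^{1/2},\nu_{k+1}^{-1/2}]$. Put $\bar B_k=\bar M_k^T\bar M_k$.

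(ii) Set $\hat z_k=z_k$ if $s_k^Tz_k\ge\nu_{k+1}\|s_k\|^2$, and $\hat z_k=\nu_{k+1}s_k$ otherwise.

**Step 5.** Set $L_{k+1}=M_{k+1}-J_{k+1}$, where

$$M_{k+1}=\bar M_k+\frac{\bar M_ks_k}{s_k^T\bar B_ks_k}\left(\Big(\frac{s_k^T\bar B_ks_k}{s_k^T\hat z_k}\Big)^{1/2}\hat z_k-\bar B_ks_k\right)^T.$$

Increase $k$ by one and return to Step 2.

**Remark 2.1.** (i) Step 5 is the update of Yabe and Takahashi [19]. It gives

$$B_{k+1}=\bar B_k-\frac{\bar B_ks_ks_k^T\bar B_k}{s_k^T\bar B_ks_k}+\frac{\hat z_k\hat z_k^T}{s_k^T\hat z_k}. \tag{2.3}$$

The only additions are the two safeguards in Step 4. Thresholds that vanish with the gradient go back to Li and Fukushima [11].

(ii) The method of [21] switches to another rule when $\|B_k\|_F>\max(M,1/\|g_k\|)$. By (2.5) below, this never happens if the constant $M$ is large enough. Algorithm 2.1 is then an instance of that method.

**Assumption A.**

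(I) The set $\{x: f(x)\le f(x_0)\}$ is bounded.

(II) The map $r$ is real analytic on $R^n$.

We consider an infinite run. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the run but not on $k$ or on the level $t$ introduced below. We write $a\asymp b$ if also $b\lesssim a$.

Since $\|d_k\|\le\|g_k\|^{1-\tau}/\epsilon$, all iterates and trial points lie in a fixed ball. Hence $\mu_k\lesssim1$ and $\nu_k\asymp\|g_k\|^{2\tau}$, and Taylor's formula gives

$$\|E_k\|\lesssim\|s_k\|,\qquad \|z_k-H_ks_k\|\lesssim\|s_k\|^2. \tag{2.4}$$

Define

$$D_k=-g_k^Td_k=d_k^T(B_k+\mu_kI)d_k,\qquad p_k=(\mu_kD_k)^{1/2},\qquad \Delta_k=f_k-f_{k+1}.$$

**Lemma 2.1.** *Under Assumption A, for $k\ge1$ we have*

$$\|B_k\|\lesssim\nu_k^{-1},\qquad\|B_k^{-1}\|\lesssim\nu_k^{-3}, \tag{2.5}$$

$$\Delta_k\gtrsim p_k^2\gtrsim\|g_k\|^{2+3\tau}, \tag{2.6}$$

$$\|s_k\|\le\|d_k\|\le p_k/\mu_k,\qquad \|s_k\|\lesssim\Delta_k/p_k. \tag{2.7}$$

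*In particular, $g_k\to0$.*

**Proof.** The eigenvalues of $\bar B_k$ lie in $[\nu_{k+1},\nu_{k+1}^{-1}]$. Also $\|\hat z_k\|\lesssim\|s_k\|$ and $s_k^T\hat z_k\ge\nu_{k+1}\|s_k\|^2$. So (2.5) follows from (2.3) and its inverse form

$$B_{k+1}^{-1}=\Big(I-\frac{s_k\hat z_k^T}{s_k^T\hat z_k}\Big)\bar B_k^{-1}\Big(I-\frac{\hat z_ks_k^T}{s_k^T\hat z_k}\Big)+\frac{s_ks_k^T}{s_k^T\hat z_k}.$$

If $\alpha_k<1$, the rejection of $\alpha_k/\rho$ and the boundedness of $H$ give $\alpha_k\gtrsim D_k/\|d_k\|^2\ge\mu_k$. Thus $\alpha_k\gtrsim\mu_k$ in all cases, and $\Delta_k\ge\delta\alpha_kD_k\gtrsim p_k^2$. By (2.5), $D_k\gtrsim\nu_k\|g_k\|^2$, which proves (2.6).

Next, $\mu_k\|d_k\|^2\le D_k$ gives $\|d_k\|\le p_k/\mu_k=D_k/p_k$, and (2.7) follows. Finally, $g_k\to0$ because $\sum\Delta_k<\infty$. □

Let $f^*=\lim f_k$, and let $X$ be the compact set of cluster points of $\{x_k\}$. Then $f=f^*$ on $X$ and $\operatorname{dist}(x_k,X)\to0$.

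The Łojasiewicz inequality [12] states that near any point $\bar x$, an analytic function satisfies $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ for some $c>0$ and $\theta\in(0,1)$. The exponent may always be increased. By compactness, there are $\theta\in[3/4,1)$ and $c>0$ such that

$$\|g(x)\|\ge c|f(x)-f^*|^\theta\quad\text{on a neighborhood of }X. \tag{2.8}$$

We group the iterations by function value. For $t=2^{-j}$, put

$$I_t=\{k: t<f_k-f^*\le2t\},\qquad\gamma=t^\theta,\qquad\Gamma=\gamma^{4/5},\qquad\kappa=\gamma^{2\tau},\qquad K_*=t\gamma^{-2+4\tau/5}.$$

Each $I_t$ is a finite, possibly empty, set of consecutive integers. In Lemmas 2.2–2.5, Assumption A holds and $t$ is sufficiently small. By (2.8), for $k\in I_t$,

$$\|g_k\|\gtrsim\gamma,\qquad\mu_k\gtrsim\gamma^\tau,\qquad\nu_k\gtrsim\kappa. \tag{2.9}$$

The restrictions $\tau\le1/8$ and $\theta\ge3/4$ imply

$$\Gamma^{2+3\tau}\ge\gamma^{2-4\tau/5},\qquad\Gamma^{1-\tau}\le\kappa^2\Gamma^{2\tau},\qquad1\le\gamma^{-3\tau}\le t\gamma^{\tau-2}\le K_*. \tag{2.10}$$

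Call $k\in I_t$ *steep* if $\|g_k\|>\Gamma$. Since $\sum_{k\in I_t}\Delta_k\le2t$, (2.6) and (2.10) give

$$\#\{k\text{ steep}\}\le\sum_{k\text{ steep}}\big(\|g_k\|/\Gamma\big)^{2+3\tau}\lesssim K_*. \tag{2.11}$$

The matrix

$$F_k=\kappa^2(H_k^2+\kappa^2I)^{-1}$$

is a smoothed projection onto the directions in which $f$ has little curvature of either sign. It satisfies $0\prec F_k\preceq I$ and $\|F_k^{1/2}H_k\|\le\kappa$. The next lemma shows that (2.8) survives this projection. As in the analysis of proximal methods [3], we apply (2.8) at a displaced point.

**Lemma 2.2.** *There is $c_0>0$, independent of $t$, such that $\|F_k^{1/2}g_k\|\ge2c_0\gamma$ for every $k\in I_t$ that is not steep.*

**Proof.** Let $v=-H_k(H_k^2+\kappa^2I)^{-1}g_k$. Then

$$g_k+H_kv=F_kg_k,\qquad\|H_kv\|\le\Gamma,\qquad\|v\|^2\le\Gamma^2/\kappa^2\le\gamma^{11/10}.$$

By Taylor's formula,

$$|f(x_k+v)-f_k|\lesssim\Gamma\|v\|+\|v\|^3\lesssim\Gamma^2/\kappa\le\gamma^{27/20}\le t^{81/80}.$$

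So $f(x_k+v)-f^*\ge t/2$, and (2.8) gives $\|g(x_k+v)\|\gtrsim\gamma$. On the other hand,

$$\|g(x_k+v)\|\le\|F_kg_k\|+O(\gamma^{11/10}).$$

Hence $\|F_k^{1/2}g_k\|\ge\|F_kg_k\|\gtrsim\gamma$. □

Call $k\in I_t$ *blocked* if $p_k<c_0\gamma$. By (2.6) and (2.10), a steep index is not blocked. Let $K$ be the number of indices in $I_t$, and $K_b$ the number of blocked ones.

By (2.7), the steps that are not blocked have total length $O(t/\gamma)$, as for the gradient method. A step can be blocked only if $B_k$ overestimates the curvature in the flat directions. The BFGS update removes such an excess and creates very little of it. We measure this with a weighted form of Powell's trace argument [16].

**Lemma 2.3.** *We have $K_b\lesssim\gamma^{-3\tau}+\gamma^{3\tau/5}(K+K_*)$.*

**Proof.** For $k\in I_t$, set

$$\Phi_k=\operatorname{tr}(F_kB_k),\qquad w_k=1+(\|g_k\|/\Gamma)^2.$$

By (2.5), (2.9) and (2.11), we have $0\le\Phi_k\lesssim1/\kappa$ and $\sum_{k\in I_t}w_k\lesssim K+K_*$.

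Suppose $k,k+1\in I_t$, and put $e_k=\nu_{k+1}+\|E_k\|^2/\kappa^2$. From $\|s_k\|\lesssim\|g_k\|^{1-\tau}\lesssim1$, (2.4) and (2.10), we obtain

$$\kappa+e_k+\|s_k\|/\kappa^2\lesssim\Gamma^{2\tau}(w_k+w_{k+1}). \tag{2.12}$$

Step 4(i) raises no eigenvalue by more than $\nu_{k+1}$. Young's inequality therefore gives

$$\bar B_k\preceq(M_k+E_k)^T(M_k+E_k)+\nu_{k+1}I\preceq(1+\kappa^2)A_k,\qquad A_k=B_k+e_kI. \tag{2.13}$$

The map $A\mapsto A-Ass^TA/s^TAs$ preserves the order of positive definite matrices, because its quadratic form at $v$ is $\min_{a\in R}(v-as)^TA(v-as)$. Hence (2.3) and (2.13) yield

$$\operatorname{tr}(F_kB_{k+1})\le(1+\kappa^2)(\Phi_k+ne_k-q_k)+\frac{\hat z_k^TF_k\hat z_k}{s_k^T\hat z_k},\qquad q_k=\frac{\|F_k^{1/2}A_kd_k\|^2}{d_k^TA_kd_k}.$$

If $\hat z_k=\nu_{k+1}s_k$, the term containing $\hat z_k$ is at most $\nu_{k+1}$. Otherwise (2.4) gives $\|F_k^{1/2}\hat z_k\|\lesssim(\kappa+\|s_k\|)\|s_k\|$, while $s_k^T\hat z_k\gtrsim\kappa\|s_k\|^2$. In that case the term is $O(\kappa+\|s_k\|^2/\kappa)$.

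Since $F_k=\kappa\operatorname{Im}(H_k-i\kappa I)^{-1}$, the resolvent identity gives $\|F_{k+1}-F_k\|\lesssim\|s_k\|/\kappa$. Thus

$$\Phi_{k+1}\le\operatorname{tr}(F_kB_{k+1})+O(\|s_k\|/\kappa^2).$$

Combining these bounds with $\kappa^2\Phi_k\lesssim\kappa$ and (2.12), we get

$$\Phi_{k+1}\le\Phi_k-q_k+C\Gamma^{2\tau}(w_k+w_{k+1}). \tag{2.14}$$

We claim that $q_k\ge\mu_k-e_k$ if $k$ is blocked. This is trivial when $e_k\ge\mu_k$. Otherwise $d_k^TA_kd_k\le D_k$ and $A_kd_k=-g_k-(\mu_k-e_k)d_k$. Lemma 2.2 and (2.7) then give

$$\|F_k^{1/2}A_kd_k\|\ge2c_0\gamma-p_k>p_k,$$

so $q_k>p_k^2/D_k=\mu_k$.

Now sum (2.14), bound $e_k$ by (2.12), and use $\mu_k\gtrsim\gamma^\tau$. Allowing for the last index of $I_t$, we find

$$(K_b-1)\gamma^\tau\lesssim\kappa^{-1}+\Gamma^{2\tau}(K+K_*),$$

which proves the lemma. □

We next use determinants, as in [4, 16], to show that short stepsizes cannot persist.

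**Lemma 2.4.** *There is $\bar\alpha\in(0,1)$, independent of $t$, with the following property. Call $k$ short if $k,k+1\in I_t$, neither index is steep, and $\alpha_k\le\bar\alpha$. Then every run of consecutive short indices has length $O(\ln(1/t))$.*

**Proof.** Put $\Lambda=\gamma^{-\tau}$ and

$$\psi(B)=\ln\det(B+\Lambda I)-\ln\det B=\sum_{i=1}^n\ln\big(1+\Lambda/\lambda_i(B)\big).$$

By (2.5) and (2.9), $0\le\psi(B_k)\lesssim\ln(1/t)$ for $k\in I_t$.

Let $k,k+1\in I_t$, with neither index steep, and suppose $\alpha_k<1$. Then

$$\|d_k\|\lesssim\Gamma^{1-\tau}\le\gamma^{7/10}=o(\mu_k),\qquad\nu_{k+1}\le e_k\lesssim\Gamma^{2\tau}=o(\gamma^\tau). \tag{2.15}$$

The smallest singular value of $M_k$ is $\gtrsim\gamma^{3\tau}\ge\gamma^{3/8}$, whereas $\|E_k\|\lesssim\gamma^{7/10}$. Also $\nu_{k+1}^{-1}\ge\Lambda$. By Weyl's inequality, $\lambda_i(\bar B_k)\ge\min\{\lambda_i(B_k)/4,\Lambda\}$. Therefore

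$$\psi(\bar B_k)\le\psi(B_k)+n\ln4. \tag{2.16}$$

The stepsize $\alpha_k/\rho\le1$ was rejected and $\delta<1/2$. Taylor's formula thus gives

$$d_k^TH_kd_k\ge\rho D_k/\alpha_k-O(\|d_k\|^3).$$

By (2.15), $\|d_k\|^3=o(D_k)$. Using (2.4), we obtain

$$s_k^Tz_k\ge\frac{\rho}{2\alpha_k}s_k^T(B_k+\mu_kI)s_k\ge\frac{\mu_k}2\|s_k\|^2.$$

Consequently $\hat z_k=z_k$ and $\|z_k\|^2/s_k^Tz_k\lesssim\Lambda$. Moreover, $\bar B_k\preceq2(B_k+\mu_kI)$ by (2.13) and (2.15). It follows from (2.3) that

$$\frac{\det B_{k+1}}{\det\bar B_k}=\frac{s_k^Tz_k}{s_k^T\bar B_ks_k}\ge\frac{\rho}{4\alpha_k},\qquad\frac{\det(B_{k+1}+\Lambda I)}{\det(\bar B_k+\Lambda I)}\le1+\frac{\|z_k\|^2}{\Lambda s_k^Tz_k}\lesssim1.$$

With (2.16), this gives $\psi(B_{k+1})\le\psi(B_k)+C+\ln\alpha_k$ for some $C>0$. Take $\bar\alpha=\exp(-C-1)$. Then $\psi$ decreases by at least $1$ at each short index. □

**Lemma 2.5.** *We have $K\lesssim K_*\ln(1/t)$ and $\sum_{k\in I_t}\|s_k\|\lesssim t^{1-\theta}$.*

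**Proof.** If $k\in I_t$ is neither steep nor blocked and $\alpha_k>\bar\alpha$, then

$$\Delta_k\gtrsim D_k=p_k^2/\mu_k\gtrsim\gamma^2/\Gamma^\tau=t/K_*.$$

There are thus $O(K_*)$ such indices. Any other index that is not short is blocked, steep, followed by a steep index, or last in $I_t$. By (2.11), $O(K_*+K_b)$ indices are not short. Lemmas 2.3 and 2.4 and (2.10) now give

$$K\lesssim(K_*+K_b)\ln(1/t)\lesssim(K_*+\gamma^{3\tau/5}K)\ln(1/t).$$

Since $\gamma^{3\tau/5}\ln(1/t)\to0$, the first assertion follows. Inserting it in Lemma 2.3 yields

$$K_b\lesssim\gamma^{-3\tau}+t\gamma^{-2+7\tau/5}\ln(1/t)\lesssim t\gamma^{\tau-2}.$$

By (2.7) and (2.9), a blocked step has length $O(\gamma^{1-\tau})$, and any other step has length $O(\Delta_k/\gamma)$. The total length is therefore $O(t/\gamma)$. □

We can now prove the main result.

**Theorem 2.6.** *Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1 from any $L_0$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point $x^*$ of $f$. If the Łojasiewicz inequality holds at $x^*$ with exponent $\theta\in[3/4,1)$, then*

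$$f_k-f(x^*)=O\big(k^{-1/(2\theta-1-\tau/2)}\big),\qquad\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1-\tau/2)}\big).$$

**Proof.** Summing the length bound of Lemma 2.5 over $t=2^{-j}$ shows that the sequence has finite length. Its limit $x^*$ is stationary by Lemma 2.1.

Now $X=\{x^*\}$, so the lemmas apply with any exponent $\theta\in[3/4,1)$ valid at $x^*$. Put $\sigma=2\theta-1-\tau/2>0$. Since $4\theta/5>1/2$, Lemma 2.5 gives

$$\#I_t\lesssim t^{1-2\theta+4\theta\tau/5}\ln(1/t)\lesssim t^{-\sigma}.$$

Let $k\in I_t$. Summing over this level and the earlier ones gives $k\lesssim t^{-\sigma}$, so $f_k-f^*\le2t\lesssim k^{-1/\sigma}$. Summing the lengths over this level and the later ones gives $\|x_k-x^*\|\lesssim t^{1-\theta}$. □

The next theorem shows that the classical local rate is retained. Its proof follows Byrd and Nocedal [4] and Dennis and Moré [7].

**Theorem 2.7.** *In Theorem 2.6, suppose that $H_*=H(x^*)$ is positive definite. Then $\alpha_k=1$ and both safeguards are inactive for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

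**Proof.** Throughout, $k$ is large. We have $f_k-f^*\asymp\|g_k\|^2\asymp\|x_k-x^*\|^2$. By (2.6), $\Delta_k\gtrsim(f_k-f^*)^{19/16}$, and hence $f_k-f^*=O(k^{-16/3})$. So $\eta_k=\|g_k\|^{1/2}=O(k^{-4/3})$ is summable.

By (2.4), $\|z_k-H_*s_k\|\lesssim\eta_k\|s_k\|$, and therefore $\hat z_k=z_k$. By (2.4) and (2.5), $\|E_k\|\|B_k^{-1}\|^{1/2}\lesssim\|g_k\|^{1-4\tau}\lesssim\eta_k$. Thus $B_k^\#=(M_k+E_k)^T(M_k+E_k)$ satisfies

$$(1-C\eta_k)B_k\preceq B_k^\#\preceq(1+C\eta_k)B_k. \tag{2.17}$$

Let $\Psi(B)=\operatorname{tr}(H_*^{-1}B)-\ln\det(H_*^{-1}B)$. Since $\Psi(B)\ge\max\{n,\frac12\operatorname{tr}(H_*^{-1}B)\}$, (2.17) gives $\Psi(B_k^\#)\le(1+O(\eta_k))\Psi(B_k)$.

For fixed orthonormal eigenvectors $v_i$, the function $\Psi$ equals $\sum_i(\lambda_iv_i^TH_*^{-1}v_i-\ln\lambda_i)$ plus a constant. Each term is convex in $\lambda_i$ and has its minimizer in $[\nu_{k+1},\nu_{k+1}^{-1}]$. Hence $\Psi(\bar B_k)\le\Psi(B_k^\#)$.

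Put $\tilde s=H_*^{1/2}s_k$, $\tilde B=H_*^{-1/2}\bar B_kH_*^{-1/2}$ and

$$a_k=\frac{\|\tilde B\tilde s\|^2}{\tilde s^T\tilde B\tilde s}\ \ge\ b_k=\frac{\tilde s^T\tilde B\tilde s}{\|\tilde s\|^2}.$$

Taking the trace and determinant in (2.3), we find

$$\Psi(B_{k+1})\le(1+O(\eta_k))\Psi(B_k)-(a_k-b_k)-(b_k-1-\ln b_k).$$

So $\Psi(B_k)$ is bounded and $a_k,b_k\to1$. The matrices $B_k$ and $B_k^{-1}$ are then bounded, whence $\bar B_k=B_k^\#=B_k+o(1)$. Also,

$$\|(\tilde B-I)\tilde s\|^2/\|\tilde s\|^2=a_kb_k-2b_k+1\to0.$$

Since $\mu_k\to0$, we conclude that $g_k+H_*d_k=o(\|d_k\|)$. Therefore $D_k\gtrsim\|d_k\|^2$ and $f(x_k+d_k)-f_k=-D_k/2+o(D_k)$. The unit step is accepted because $\delta<1/2$, and $\|g_{k+1}\|=o(\|g_k\|)$. □

## 3 Application to nonlinear optimization

Consider now the problem $\min f(x)$ for an arbitrary real analytic $f:R^n\to R$. For convex functions, the BFGS method is globally convergent under the Wolfe conditions [16], and rates are known without strong convexity [8]. For nonconvex functions it can fail, even on a polynomial [5]. Cautious updating restores $\liminf\|g_k\|=0$ [11]. The same conclusion was proved in [21] for the regularized BFGS method with an Armijo-type search on strictly convex functions.

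In Section 2, the least squares structure entered only through (2.4). These estimates also hold for

$$E_k=0,\qquad z_k=g_{k+1}-g_k.$$

With this choice no factor need be stored. The matrix $\bar B_k$ is obtained by projecting the eigenvalues of $B_k$ onto $[\nu_{k+1},\nu_{k+1}^{-1}]$, and $B_{k+1}$ is given by (2.3). We call this the safeguarded regularized BFGS method.

**Corollary 3.1.** *Let $f$ be real analytic on $R^n$, with $\{x:f(x)\le f(x_0)\}$ bounded. For the parameters of Step 1 and any positive semidefinite $B_0$, Theorems 2.6 and 2.7 hold for the safeguarded regularized BFGS method.*

## 4 Comparison with the Levenberg-Marquardt method

We now show that Theorem 2.6 fails if the secant update is omitted. Unregularized Gauss-Newton iterations are known to be able to diverge [13]. Accumulation on a circle is known for gradient trajectories of smooth nonanalytic functions [1] and for subgradient sequences [17]. The example below is polynomial, and the rotation is caused by the dependence of $\mu_k$ on $g_k$.

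**Theorem 4.1.** *Let $\tau\in(0,1]$, $\epsilon>0$ and $\delta,\rho\in(0,1)$. There are a polynomial map $r:R^4\to R^6$, an exponent $\theta\in[3/4,1)$ and a nonempty open set $W\subset R^4$ with the following properties.*

(a) *The level sets of $f$ are bounded and $\min f=1$. The global minimizers form a circle $\mathcal C$, at each point of which the Łojasiewicz inequality holds with exponent $\theta$.*

(b) *Let $x_0\in W$, and let $\{x_k\}$ be generated by (2.1) and Step 3 with any symmetric matrices satisfying*

$$J_k^TJ_k\preceq B_k\preceq J_k^TJ_k+\|g_k\|^{2\tau}I. \tag{4.1}$$

*Then the set of cluster points of $\{x_k\}$ is $\mathcal C$, and $f_k-1\asymp k^{-1/(2\theta-1)}$.*

**Proof.** Symbols introduced in this proof are independent of those in Section 2.

*The problem.* Choose an odd integer $a$ with $a\tau\ge6$. Set $q=\lfloor a\tau\rfloor-1$ and $b=a\tau-q$. Then $a\ge7$, $1\le b<2$ and $q\ge a\tau/2+1$.

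Fix $\lambda>2$ that is not an integer power of $1/\rho$. Let $\alpha_*$ be the largest $\rho^j$ with $\rho^j\lambda\le1-\delta$, and put

$$m_0=\min_{\alpha_*\le\rho^j\le1}|1-\rho^j\lambda|\in(0,1),\qquad v_1=\sqrt{\frac{1-\delta}{\lambda^3}},\qquad v_2=\frac1\lambda\sqrt{\frac2\delta},$$

$$c_1=m_0v_1/2,\qquad c_2=\lambda v_2,\qquad\beta=1/(2\lambda c_2).$$

Let $P(T)$ be the Taylor polynomial of degree $a$ of $\sqrt{1-T}$ at $0$. All its nonconstant coefficients are negative. Hence $T+P(T)^2=1+2S(T)$, where $S(T)=O(T^{a+1})$ has nonnegative coefficients.

Write $x=(u,y,w)$ with $u\in\mathbb C=R^2$ and $y,w\in R$. Put

$$\zeta=\beta(y+w),\qquad T=y^2+y^{2q}|u|^2,\qquad U=\frac{|u|^2-1}2,\qquad Q=\frac{(\lambda-1)\zeta^2}2+\frac{y^{a+1}}{a+1}.$$

Define

$$r(x)=\big((\zeta+iy^q)u,\ y,\ P(T),\ U,\ 1+Q\big)\in\mathbb C\times R^4.$$

Then

$$f=1+S(T)+\tfrac12\zeta^2|u|^2+\tfrac12U^2+Q+\tfrac12Q^2. \tag{4.2}$$

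This function is coercive, and its global minimizers form $\mathcal C=\{|u|=1,\ y=w=0\}$.

We describe a direction $d$ by the increments $dy=\eta$, $d\zeta=\chi$ and $du=u(\xi+i\omega)$. Since $f$ is invariant under rotations of $u$, we have $g^Td=f_y\eta+f_\zeta\chi+f_\xi\xi$. Near $\mathcal C$,

$$\begin{aligned}f_y&=y^a(1+Q)+O(|y|^{2a+1}),\\ f_\zeta&=\zeta\big(|u|^2+(\lambda-1)(1+Q)\big),\\ f_\xi&=|u|^2(U+\zeta^2)+O(y^{2a}).\end{aligned} \tag{4.3}$$

Thus $\|g\|\gtrsim|y|^a+|\zeta|+|U|$ and $f-1\lesssim y^{a+1}+\zeta^2+U^2$ near $\mathcal C$. This proves (a) with $\theta=a/(a+1)$.

*The search direction.* Write $h=y^a$ and $v=\zeta/h$. Let

$$W=\{x:\ 0<y<\bar y,\quad c_1<|v|<c_2,\quad|U|<\sqrt y\,h\},$$

where $\bar y$ is small. The estimates below are uniform on $W$, with constants independent of $\bar y$. By (4.3),

$$(f_y,f_\zeta,f_\xi)=(h,\lambda\zeta,U)+O(yh).$$

In the original variables, the $y$ and $w$ components of $g$ are $f_y+\beta f_\zeta$ and $\beta f_\zeta$. Its $u$ component has norm $|f_\xi|/|u|$. Hence

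$$\|g\|^2/h^2=1+2\beta\lambda v(1+\beta\lambda v)+O(y),\qquad\beta\lambda c_1<|\beta\lambda v|<\tfrac12. \tag{4.4}$$

In particular, $\mu=\epsilon\|g\|^\tau\asymp y^{a\tau}$. Moreover, $\|g\|/h-1$ has the sign of $\zeta$ and is bounded away from zero.

The complex component of $Jd$ is

$$u\big[(\chi+\zeta\xi-y^q\omega)+i(qy^{q-1}\eta+y^q\xi+\zeta\omega)\big].$$

The other components are $\eta$, $O(y)(|\eta|+|\xi|)$, $|u|^2\xi$ and $O(h)(|\eta|+|\chi|)$. Both $y^q/\sqrt\mu$ and $\zeta/\sqrt\mu$ are $O(y)$, and $\|B-J^TJ\|=O(\mu^2)$ by (4.1). So the form $d^T(B+\mu I)d$ has matrix $I+O(y)$ in the variables $(\eta,\chi,\xi,\sqrt\mu\,\omega)$. The solution of (2.1) therefore satisfies

$$(\eta,\chi,\xi)=-(h,\lambda\zeta,U)+O(yh). \tag{4.5}$$

The equation of (2.1) corresponding to $\omega$ reads

$$(\mu+y^{2q}+\zeta^2)\omega=y^q\chi-qy^{q-1}\zeta\eta+O(\mu^2)(h+|\omega|).$$

It gives

$$\omega=\frac{y^q}{\mu}\big(\chi+O(yh)\big)=O(y^{-b}h),\qquad\omega^2=O(yh). \tag{4.6}$$

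*Invariance of $W$.* Let $\alpha\in[\alpha_*,1]$, and let a subscript $+$ denote values at $x+\alpha d$. By (4.5) and (4.6),

$$y_+=y-\alpha h(1+O(y)),\quad v_+=(1-\alpha\lambda)v+O(y),\quad U_+=(1-\alpha)U+O(yh). \tag{4.7}$$

At both points, (4.2) reduces to $f=1+y^{a+1}/(a+1)+\lambda\zeta^2/2+O(yh^2)$. Also $g^Td=-h^2(1+\lambda^2v^2+O(y))$. The test (2.2) thus takes the form

$$\tfrac12\alpha\lambda^3v^2\le(1-\delta)(1+\lambda^2v^2)+O(y). \tag{4.8}$$

It holds for $\alpha=\alpha_*$, so the accepted stepsize $\alpha$ is at least $\alpha_*$. By (4.7), $0<y_+<y$ and $|U_+|<\sqrt{y_+}\,h_+$.

For the lower bound on $|v_+|$, suppose first that $|v|\le v_1$. Then (4.8) accepts $\alpha=1$, and $|v_+|\ge(\lambda-1)c_1-O(y)>c_1$. If instead $|v|>v_1$, then $|v_+|\ge m_0v_1-O(y)>c_1$.

For the upper bound, $|v|\le v_2$ gives $|v_+|\le(\lambda-1)v_2+O(y)<c_2$. If $|v|>v_2$, then (4.8) forces

$$\alpha\lambda\le2(1-\delta)+\frac2{\lambda^2v^2}\le2-\delta.$$

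So $|1-\alpha\lambda|\le\max\{1-\delta,1-\alpha_*\lambda\}<1$, and again $|v_+|<c_2$.

Hence all iterates stay in $W$. From $y_k-y_{k+1}\asymp y_k^a$ we obtain $y_k\asymp k^{-1/(a-1)}$. Therefore $\operatorname{dist}(x_k,\mathcal C)\to0$ and

$$f_k-1\asymp y_k^{a+1}\asymp k^{-(a+1)/(a-1)}=k^{-1/(2\theta-1)}.$$

*The rotation.* Choose arguments $\Theta_k$ of $u_k$ so that

$$\Theta_{k+1}-\Theta_k=\arctan\frac{\alpha_k\omega_k}{1+\alpha_k\xi_k},$$

and put $A_k=y_k^{-b}/\epsilon$. Since $\zeta_{k+1}-\zeta_k=\alpha_k\chi_k$, (4.6) gives

$$\Theta_{k+1}-\Theta_k=A_k\big(h_k/\|g_k\|\big)^\tau(\zeta_{k+1}-\zeta_k)+O(y_kA_kh_k).$$

Let $V_k=\Theta_k-A_k\zeta_k$. As $A_{k+1}-A_k=O(A_kh_k/y_k)$, we get

$$V_{k+1}-V_k=A_k\Big[\big(h_k/\|g_k\|\big)^\tau-1\Big](\zeta_{k+1}-\zeta_k)+O(y_kA_kh_k).$$

By (4.4), the bracket is bounded away from zero and has the sign of $-\zeta_k$. By (4.5), $\zeta_{k+1}-\zeta_k$ has the same sign and has magnitude $\asymp h_k$. Since $b\ge1$, it follows that

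$$V_{k+1}-V_k\gtrsim A_kh_k\gtrsim1-y_{k+1}/y_k.$$

The right-hand sides have infinite sum because $y_k$ decreases to $0$. Also $A_k\zeta_k\to0$. Hence $\Theta_k\to\infty$, while $\Theta_{k+1}-\Theta_k\to0$. Every point of $\mathcal C$ is therefore a cluster point. □

**Remark 4.1.** (i) The case $B_k=J_k^TJ_k$, $\epsilon=\tau=1$ is the LM method tested in [21].

(ii) For small $\bar y$, condition (4.1) also covers the matrix obtained by projecting the eigenvalues of $J_k^TJ_k$ onto $[\nu_k,\nu_k^{-1}]$. So the spectral safeguard alone does not give convergence.

(iii) Let $\tau\le1/8$ and $\delta<1/2$. On this same problem and from the same starting points, Algorithm 2.1 converges to a single point, at a rate strictly faster than that in (b).

## Conclusions

Under the regularization rule $\mu_k=\epsilon\|g_k\|^\tau$, the secant update can decide whether the iterates converge. For $\tau\le1/8$ and $\delta<1/2$, the safeguarded factorized BFGS method converges on every analytic least squares problem with a bounded level set. For Łojasiewicz exponents $\theta\ge3/4$ it also improves on the standard rate. The LM method with the same parameters need do neither, even on a polynomial problem.

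We do not claim that $1/8$ is the best bound, and our convergence theorem does not cover the value $\tau=1$ used in the experiments of [21]. We also do not know whether the safeguards can be removed.
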